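# The Limit Set of Federated Learning with the Weighted Geometric Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Robust Average Gradient Algorithm (RAGA) aggregates $K$ local updates by a geometric median weighted by dataset sizes. For strongly-convex losses, its iterates are known to enter a neighborhood of the optimum. We ask whether they settle there, and how much the outcome depends on the initialization and on the attackers. When no honest user holds more than a quarter of the honest data, we show that the worst-case diameter of the set of limit points of noiseless RAGA is, up to absolute constants,

$$\frac{\theta}{\mu\sqrt{1-2\delta}}\,\min\Big\{1,\frac{\rho^2+\delta}{\gamma}\Big\}.$$

Here $\theta$ is the data heterogeneity, $\mu$ is the strong-convexity constant, $\delta$ is the Byzantine share of the data, and $\rho$ decays geometrically in $K$. The quantity $\gamma$ is the smallest imbalance obtainable by dividing the honest datasets into two groups. In particular, with equal datasets and no attack, the diameter tends to zero as $K$ grows for an odd number of users, but not for an even number. No finite $K$ guarantees convergence. The main tool is a sharp, dimension-free stability theorem: the weighted geometric median is Hölder continuous in the data with exponent $2/3$ and constant of order $\gamma^{-1/3}$.

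## I. Introduction

In federated learning (FL), a server trains a model from updates that users compute on their own data. Some users may be Byzantine and upload arbitrary vectors, so the server often replaces the average of the updates by their geometric median. RAGA, proposed by Zuo et al. [1], is a general scheme of this type. It weights the median by dataset sizes and leaves the number $K$ of local updates free.

With heterogeneous data, such a scheme is only guaranteed to approach a neighborhood of the optimum. Attack-free averaging has a bias too, but for strongly-convex losses all of its noiseless runs end at the same model. A neighborhood guarantee does not say whether the geometric median shares this property. This paper measures how far it is from doing so.

### A. Related Works

The closest results are listed in Table I.

**Table I. Results on the long-run behavior of aggregation rules.**

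| Reference | Aggregation | Local updating | Result |
|---|---|---|---|
| [1], [2] | geometric median | multiple steps | error floor |
| [4] | geometric median and others | one step | bias without attack |
| [5], [6] | mean | multiple steps | unique limit under strong convexity |
| [7] | any non-affine rule | one step | monotonicity fails |
| *This work* | weighted geometric median | multiple steps | diameter of the limit set, matching bounds |

The analyses in [1], [2] rest on the fact that the median stays near a majority cluster, as in Minsker [3]. Boudou et al. [7] prove that only positively affine rules preserve monotonicity of the gradient field, and they derive instability of equilibria and expansive steps. Their theorem does not quantify how far apart the limit points can be as a function of $K$ and the weights.

The geometric median is known to be discontinuous in the data in general [8]. Minsker and Strawn [9] prove quadratic growth of its objective for non-collinear data. A standard perturbation argument turns this into Hölder stability with exponent $1/2$, with a constant that diverges near collinear configurations. To our knowledge, neither the optimal exponent nor its dependence on the weights was known.

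### B. Motivations and Contributions

Local updates make each user forget the broadcast model geometrically fast, so one might expect a large $K$ to make RAGA a contraction. This expectation fails, and the extent of the failure depends on the arithmetic of the dataset sizes. Our contributions are as follows.

- We determine the modulus of continuity of the weighted geometric median (Theorem 1 and Corollary 1). The exponent improves from $1/2$ to the optimal $2/3$, and collinear data are allowed.
- We bound the distance of all runs from one fixed model, allowing for attacks, gradient noise and inexact medians (Theorem 2).
- We determine the worst-case diameter of the limit set (Theorem 3), and exhibit attracting fixed points and attracting cycles for every $K$ (Theorem 4).

### C. Organization and Notation

Section II states the problem. Section III treats the stability of the median, and Section IV treats RAGA. Section V gives examples and Section VI concludes. All proofs are in the appendices.

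*Notation:* Norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $x\asymp y$ for $cy\le x\le Cy$, and $x/0=\infty$ for $x>0$.

## II. Problem Statement

User $m\in\mathcal M=\{1,\dots,M\}$ has $S_m\ge1$ samples, weight $\alpha_m=S_m/\sum_jS_j$, and loss $F_m:\mathbb R^p\to\mathbb R$. The global loss is $F=\sum_m\alpha_mF_m$. The honest users form a set $\mathcal H$, and the others have total weight $\delta<1/2$.

A *median* of points $x_m$ is a minimizer of $y\mapsto\sum_m\alpha_m\|x_m-y\|$. An *$\epsilon$-median* minimizes this function up to an additive error $\epsilon$. We study RAGA with a fixed $K$ and a common local learning rate $\eta$. Round $t$ has two steps.

**Step 1 (Local Updates).** Starting from $w^t$, each honest user takes $K$ stochastic gradient steps with rate $\eta$. It uploads the average $z_m^t$ of the $K$ gradients used. Byzantine users upload arbitrary vectors $z_m^t$.

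**Step 2 (Aggregation).** The server computes an $\epsilon$-median $z^t$ of all uploads and sets $w^{t+1}=w^t-\eta^tz^t$.

A run is *noiseless* if its gradients and medians are exact. For given losses and learning rates, the *limit set* $\Lambda$ consists of the accumulation points of all noiseless runs, over all initializations, attacks and choices among tied medians.

**Problem 1.** How large can $\operatorname{diam}\Lambda$ be?

The answer involves the *partition gap* of the honest weights,

$$\gamma=\min_{\zeta\in\{-1,1\}^{\mathcal H}}\Big|\sum_{m\in\mathcal H}\zeta_m\alpha_m\Big|.$$

We call the weights *balanced* if $\alpha_m\le(1-\delta)/4$ for every $m\in\mathcal H$. Balance is needed only for the lower bounds.

## III. Stability of the Aggregation Rule

By the subgradient optimality condition, $z$ is a median of $(x_m)_{m\in\mathcal H}$ if and only if there are vectors $u_m$ with

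$$\|u_m\|\le1,\qquad\langle u_m,x_m-z\rangle=\|x_m-z\|,\qquad\sum_{m\in\mathcal H}\alpha_mu_m=0.\tag{1}$$

We call $(u_m)$ a *certificate* and define its *spread* by

$$\lambda=\min_{\|n\|=1}\sum_{m\in\mathcal H}\alpha_m\big(1-\langle u_m,n\rangle^2\big).$$

The underlying matrix $\sum\alpha_mu_mu_m^\top$ is the spatial sign covariance, which is also used in [9].

**Theorem 1.** *Let $z$ be a median of $(x_m)_{m\in\mathcal H}$ with a certificate of spread $\lambda$. Let $z'$ be an $\epsilon$-median of arbitrary points $(x'_m)_{m\in\mathcal M}$. Put*

$$h=\|z'-z\|,\qquad R=\max_{m\in\mathcal H}\|x_m-z\|,\qquad\tau^2=\sum_{m\in\mathcal H}\alpha_m\|x'_m-x_m\|^2.$$

*Then $\lambda\ge\gamma$, and if $h>0$,*

$$\lambda h^2\le(4R+6h)\Big(\frac{8\tau^2}{h}+2\delta h+3\epsilon\Big)+4\tau^2.\tag{2}$$

*Proof:* See Appendix A.

For $\delta=0$, let $\Omega(\tau)$ be the supremum of $\|z'-z\|$ over medians of two configurations in the unit ball with $\sum_m\alpha_m\|x'_m-x_m\|^2\le\tau^2$.

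**Corollary 1.** *For all weights and $\tau>0$, $\Omega(\tau)\le6(\tau^2/\gamma)^{1/3}$. If $p\ge2$, the weights are balanced and $0<\tau\le1$, then*

$$\Omega(\tau)\asymp\min\{1,(\tau^2/\gamma)^{1/3}\}.$$

*Proof:* See Appendix D.

## IV. Analysis of Convergence and Robustness

### A. Assumption

**Assumption 1 (Smoothness and Strong Convexity).** Each $F_m$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, where $0<\mu<L$.

**Assumption 2 (Data Heterogeneity).** For some $\theta>0$, $\|\nabla F_m(w)-\nabla F(w)\|\le\theta$ for all $w$ and all $m\in\mathcal H$.

**Assumption 3 (Gradient Noise).** Given the past, each honest stochastic gradient is unbiased and has variance at most $\sigma^2$.

**Assumption 4 (Learning Rates).** The rates are deterministic, with $0<\eta\le1/L$, $0<\eta^t\le K\eta$ and $\sum_t\eta^t=\infty$.

We do not use the bounded-gradient assumption of [1], which a strongly-convex loss cannot satisfy on all of $\mathbb R^p$. Define

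$$D=\frac\theta\mu,\qquad q=(1-\eta\mu)^K,\qquad\rho=\frac{q-(1-\eta L)^K}{1-q},\qquad s^t=\frac{(1-q)\eta^t}{K\eta}.$$

Then $\rho>0$ and $0<s^t\le1-q$. The number $1+\rho$ is the effective condition number of $K$ local steps, familiar from quadratic models [10]. If $L\ge2\mu$, then $(1-\eta L)^K\le q^2$, so $q\le\rho\le q/(1-q)$. In that case

$$\tfrac12\min\{1,\rho\}\le q\le\min\{1,\rho\}.\tag{3}$$

### B. Convergence Analysis

#### 1) Case I: Given Loss Functions

Call $w^\circ$ an *honest equilibrium* if $0$ is a median of the noiseless honest uploads at $w^\circ$.

**Theorem 2.** *Under Assumptions 1–4, an honest equilibrium exists. Let $w^\circ$ be one, and let $\lambda\ge\gamma$ be the spread of a certificate there. If $\rho^2+\delta\le c\lambda$, then for every initialization and every attack,*

$$\mathbb E\|w^{T+1}-w^\circ\|\le\|w^1-w^\circ\|\prod_{t=1}^T\Big(1-\frac{s^t}2\Big)+C\Delta,$$

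*where*

$$\Delta=\frac{D(\rho^2+\delta)}\lambda+\Big(\frac{D\bar\sigma^2}\lambda\Big)^{1/3}+\frac{\bar\sigma}{\sqrt\lambda}+\Big(\frac{D\bar\epsilon}\lambda\Big)^{1/2}+\frac{\bar\epsilon}\lambda,$$

$$\bar\sigma^2=\frac{\eta\sigma^2}{\mu(1-q)},\qquad\bar\epsilon=\frac{K\eta\epsilon}{1-q}.$$

*Proof:* See Appendix B.

**Remark 1.**

- The center $w^\circ$ need not minimize $F$. The theorem separates this fixed bias from the part of the error that can vary between runs.
- Suppose the honest uploads at $w^\circ$ are far from collinear, so that $\lambda\asymp1$. Then initialization and attack together move a noiseless limit by only $O(D(\rho^2+\delta))$. The error floor of [1] does not vanish as $\rho,\delta\to0$.

#### 2) Case II: Worst-Case Loss Functions

Fix the weights, $\mathcal H$, $p$, $\mu$, $L$, $\theta$, $K$ and learning rates satisfying Assumption 4. Let $\mathcal D$ be the supremum of $\operatorname{diam}\Lambda$ over all losses satisfying Assumptions 1 and 2.

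**Theorem 3.** *If $p\ge2$ and the weights are balanced, then*

$$\mathcal D\asymp\frac{D}{\sqrt{1-2\delta}}\min\Big\{1,\frac{\rho^2+\delta}\gamma\Big\}.\tag{4}$$

*The upper bound holds for all weights and all dimensions.*

*Proof:* See Appendix C.

The lower bound does not depend on ties or on exceptional initializations. Call an orbit *attracting* if every noiseless run started sufficiently near it converges to it.

**Theorem 4.** *In the setting of Theorem 3, let $\delta=0$.*

1. *There are admissible losses for which RAGA has two attracting fixed points at distance at least $cD\min\{1,\rho^2/\gamma\}$.*
2. *If $s^t=s$ is constant, there are admissible losses for which RAGA has an attracting two-cycle of diameter at least $cs^3D\min\{1,\rho^2/\gamma\}$.*

*The median is unique in a neighborhood of each of these orbits.*

*Proof:* See Appendix C.

**Remark 2.**

- Theorem 4 holds for every $K$ and every condition number $L/\mu>1$. If the server takes the median of the local models ($\eta^t=K\eta$) and $q\le1/2$, then a single non-convergent run attains the order in (4).
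- The square in (4) comes from the exponent $2/3$. Apart from a common shift, two models at distance $h$ produce rescaled uploads that differ by at most $\rho h$. The median can restore the distance $h$ when $h\approx(D\rho^2h^2/\gamma)^{1/3}$, that is, when $h\approx D\rho^2/\gamma$.
- Once $\rho^2\le\delta$, further local updates improve (4) by at most a constant factor. Once $\delta\ge\gamma$, the order of (4) does not depend on $K$, and Theorem 2 is the more informative statement.

## V. Examples

Let $\delta=0$, $p\ge2$, $L\ge2\mu$ and $\eta=1/L$. For balanced weights, (3) and (4) give $\mathcal D\asymp D\min\{1,q^2/\gamma\}$.

**Equal datasets.** For even $M\ge4$ we have $\gamma=0$, so $\mathcal D\asymp D$ for every $K$. For odd $M\ge5$ we have $\gamma=1/M$, so

$$\mathcal D\asymp D\min\{1,\,M(1-\mu/L)^{2K}\}.$$

**Required local updates.** If $\gamma>0$ and $0<\xi<c$, the least $K$ for which $\mathcal D\le\xi D$ is

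$$K=\frac{\ln(1/(\xi\gamma))+O(1)}{-2\ln(1-\mu/L)}.$$

**One extra sample.** Six users with $n\ge2$ samples each have $\gamma=0$. Giving one of them another sample yields $\gamma=1/(6n+1)$, and then $O((L/\mu)\ln(n/\xi))$ local updates suffice.

**Complexity.** Given balanced dataset sizes in binary, it is NP-complete to decide whether $\mathcal D$ stays bounded away from zero as $K\to\infty$. Indeed, the condition is $\gamma=0$, which is the Partition problem [11]. Any instance with total $S$ can be made balanced by adding four items of size $S$. A perfect partition must split these four evenly, so the answer is unchanged.

## VI. Conclusion

For balanced weights, we have determined the worst-case diameter of the limit set of RAGA up to absolute constants. Its dependence on the dataset sizes is through the Byzantine share and the partition gap. Its dependence on $K$ reflects the $2/3$-Hölder continuity of the median. We do not claim that the noise and tolerance terms in Theorem 2 are sharp, and the exact order for unbalanced weights remains open.

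## Appendix A. Proof of Theorem 1

Sums run over $\mathcal H$ unless indicated otherwise.

**The spread dominates the gap.** Fix a unit vector $n$, and let $\zeta_m\in\{-1,1\}$ be a sign of $\langle u_m,n\rangle$. Since $\sum\alpha_mu_m=0$,

$$\gamma\le\Big|\sum\alpha_m(\zeta_m-\langle u_m,n\rangle)\Big|\le\sum\alpha_m(1-|\langle u_m,n\rangle|)\le\sum\alpha_m(1-\langle u_m,n\rangle^2).$$

Hence $\lambda\ge\gamma$.

**Notation for (2).** Let $(u'_m)_{m\in\mathcal M}$ be a certificate for an exact median of $(x'_m)_{m\in\mathcal M}$. Put

$$v=z'-z,\qquad d_m=x'_m-x_m,\qquad y_m=x_m-z,\qquad y'_m=x'_m-z',$$

so that $y'_m-y_m=d_m-v$ for $m\in\mathcal H$. Define the nonnegative numbers

$$P_m=\|y'_m\|-\langle u_m,y'_m\rangle,\quad Q_m=\|y_m\|-\langle u'_m,y_m\rangle,\quad g_m=\|y'_m\|-\langle u'_m,y'_m\rangle.$$

By the certificate conditions, $\sum_{\mathcal M}\alpha_m\langle u'_m,y'_m\rangle$ is the optimal value of the primed problem. Therefore $\sum\alpha_mg_m\le\epsilon$. Also $\|\sum\alpha_mu'_m\|\le\delta$, because the sum over $\mathcal M$ vanishes.

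Expanding the inner product gives $\langle u'_m-u_m,y'_m-y_m\rangle=P_m+Q_m-g_m$. Summing,

$$\sum\alpha_m(P_m+Q_m)\le\sum\alpha_m\|u'_m-u_m\|\,\|d_m\|+\delta h+\epsilon.\tag{5}$$

**Upper bound on $\sum\alpha_mP_m$.** Fix $m$ and drop the index. If $\|n\|=1$ and $\|u\|\le1$, then $\|n-u\|^2\le2(1-\langle n,u\rangle)$. Applying this with $n=y/\|y\|=u$, and twice with $n=y'/\|y'\|$, gives

$$\|y\|\,\|u'-u\|^2\le2Q,\qquad\|y'\|\,\|u'-u\|^2\le4(P+g).$$

These inequalities are trivial when $y=0$ or $y'=0$, respectively.

If $\|d\|\le h/2$, then $\|y\|+\|y'\|\ge h/2$, so $h\|u'-u\|^2\le8(P+Q+g)$. Consequently

$$\|u'-u\|\,\|d\|\le\frac h{16}\|u'-u\|^2+\frac{4\|d\|^2}h\le\frac{P+Q+g}2+\frac{4\|d\|^2}h.$$

If $\|d\|>h/2$, the final bound still holds, since $\|u'-u\|\,\|d\|\le2\|d\|\le4\|d\|^2/h$. Substituting in (5) and using $Q_m\ge0$,

$$\sum\alpha_mP_m\le\frac{8\tau^2}h+2\delta h+3\epsilon.\tag{6}$$

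**Lower bound on $\sum\alpha_mP_m$.** Consider the seminorm $|x|_u=(\|x\|^2-\langle u,x\rangle^2)^{1/2}$. By (1), $|y|_u=0$. Moreover,

$$|y'|_u^2=P\,(\|y'\|+\langle u,y'\rangle)\le2\|y'\|P.$$

Since $v=d+y-y'$, we obtain $|v|_u^2\le2\|d\|^2+4\|y'\|P$.

If $\|d\|\le h/2$, then $\|y'\|\le R+3h/2$. Otherwise $|v|_u^2\le h^2\le4\|d\|^2$. In both cases,

$$|v|_u^2\le(4R+6h)P+4\|d\|^2.$$

The weighted sum of the left-hand sides is at least $\lambda h^2$. Combining this with (6) proves (2). ∎

## Appendix B. Proof of Theorem 2

Let $\Phi_m$ and $\Phi$ be the maps given by $K$ exact gradient steps with rate $\eta$ on $F_m$ and on $F$. Put

$$U_m(w)=\frac{\Phi_m(w)-w}{1-q}.$$

**Lemma 1.** *Under Assumptions 1–4, for $m\in\mathcal H$:*

1. *$\Phi_m$ and $\Phi$ are $q$-Lipschitz, and $\|\Phi_m(w)-\Phi(w)\|\le(1-q)D$.*
2. *There is $\beta\in[1,1/(1-q)]$, independent of $m$, such that $U_m+\beta I$ is $\rho$-Lipschitz.*
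3. *The result $\hat w$ of $K$ stochastic steps from $w$ satisfies $\mathbb E\|\hat w-\Phi_m(w)\|^2\le(1-q)^2\bar\sigma^2$.*

*Proof.* Let $G=I-\eta\nabla F_m$, $b=1-\eta\mu$ and $a=1-\eta(L+\mu)/2$. Under Assumption 1, it is standard that $\nabla F_m-\frac{L+\mu}2I$ is $\frac{L-\mu}2$-Lipschitz. Thus $G-aI$ is $(b-a)$-Lipschitz and $G$ is $b$-Lipschitz. The same holds for $F$.

Each step multiplies the distance between the trajectories on $F_m$ and $F$ by at most $b$ and adds at most $\eta\theta$. Since $\sum_{k<K}b^k=(1-q)/(\eta\mu)$, part 1 follows.

For part 2, write

$$G^K-a^KI=\sum_{k=0}^{K-1}a^{K-1-k}(G-aI)\circ G^k.$$

This map has Lipschitz constant at most $b^K-a^K\le(1-q)\rho$. Take $\beta=(1-a^K)/(1-q)$.

For part 3, unbiasedness shows that each step multiplies the mean squared deviation from the exact trajectory by at most $b^2$ and adds at most $\eta^2\sigma^2$. The total is at most $\eta\sigma^2(1-q)/\mu=(1-q)^2\bar\sigma^2$. ∎

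Rescale all uploads as $U_m^t=-K\eta z_m^t/(1-q)$. A round of RAGA becomes

$$w^{t+1}=w^t+s^tU^t,\tag{7}$$

where $U^t$ is an $\bar\epsilon$-median of $(U_m^t)_{m\in\mathcal M}$. For honest users, $U_m^t=U_m(w^t)+n_m^t$ with $\mathbb E\|n_m^t\|^2\le\bar\sigma^2$.

**Existence.** Map $w$ to the set of medians of $(\Phi_m(w))_{m\in\mathcal H}$. This correspondence has a closed graph and nonempty compact convex values. Medians lie in the convex hull of the data, so it preserves the ball about $0$ of radius $\max_{m\in\mathcal H}\|\Phi_m(0)\|/(1-q)$. Kakutani's theorem gives a fixed point, which is an honest equilibrium.

**One round.** Apply Theorem 1 with

$$x_m=U_m(w^\circ)+\beta w^\circ,\quad z=\beta w^\circ,\quad x'_m=U_m^t+\beta w^t,\quad z'=U^t+\beta w^t.$$

The honest points $U_m(w^\circ)$ lie in a ball of radius $D$, and their convex hull contains $0$. Hence $R\le2D$. Put $\ell_t=\|w^t-w^\circ\|$ and $\chi_t^2=\sum_{\mathcal H}\alpha_m\|n_m^t\|^2$. Lemma 1 gives $\tau\le\rho\ell_t+\chi_t$ and $\mathbb E\chi_t^2\le\bar\sigma^2$.

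Take $c\le1/24$, so that the term $12\delta h^2$ in (2) can be absorbed on the left. For $h>0$ this gives

$$\frac{\lambda h^2}2\le\frac{32R\tau^2}h+52\tau^2+8R\delta h+12R\bar\epsilon+18\bar\epsilon h.$$

One of the five terms on the right is at least $\lambda h^2/10$. Therefore

$$h\le C\Big[\Big(\frac{D\tau^2}\lambda\Big)^{1/3}+\frac\tau{\sqrt\lambda}+\frac{D\delta}\lambda+\Big(\frac{D\bar\epsilon}\lambda\Big)^{1/2}+\frac{\bar\epsilon}\lambda\Big].$$

Insert $\tau\le\rho\ell_t+\chi_t$ and use subadditivity of $x^{2/3}$. By Young's inequality,

$$C(D\rho^2\ell_t^2/\lambda)^{1/3}\le\ell_t/4+C'D\rho^2/\lambda$$

for an absolute $C'$. For small enough $c$, also $C\rho\ell_t/\sqrt\lambda\le\ell_t/4$. Jensen's inequality for the terms in $\chi_t$ then yields $\mathbb Eh\le\frac12\mathbb E\ell_t+C\Delta$.

By (7),

$$w^{t+1}-w^\circ=(1-s^t\beta)(w^t-w^\circ)+s^t(z'-z),$$

and $0\le1-s^t\beta\le1-s^t$. Hence $\mathbb E\ell_{t+1}\le(1-s^t/2)\mathbb E\ell_t+Cs^t\Delta$. Iterating this inequality proves the theorem. ∎

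## Appendix C. Proofs of Theorems 3 and 4

### Upper bound

If $\rho^2+\delta\le c\gamma$, Theorem 2 with $\sigma=\epsilon=0$ gives $\operatorname{diam}\Lambda\le CD(\rho^2+\delta)/\gamma$. Otherwise, it suffices to prove $\operatorname{diam}\Lambda\le2D/\sqrt{1-2\delta}$. For this we use the argument of [3, Lemma 2.1].

Suppose that the honest points lie within $r_0$ of a point $y$, and that a median of all points is at distance $d>r_0$ from $y$. Project its certificate onto the direction from the median to $y$. This gives $(1-\delta)\sqrt{1-r_0^2/d^2}\le\delta$, so $d\le r_0/\sqrt{1-2\delta}$.

Apply this to the rescaled uploads, with $y=(\Phi(w^t)-w^t)/(1-q)$ and $r_0=D$. The minimizer $w^*$ of $F$ is fixed by $\Phi$, so (7) and Lemma 1 give

$$\|w^{t+1}-w^*\|\le(1-s^t)\|w^t-w^*\|+\frac{s^tD}{\sqrt{1-2\delta}}.$$

Since $\sum_ts^t=\infty$, the claim follows.

### Lower bound

The *pull* of a set of points at $x$ is the weighted sum of the unit vectors from $x$ to those points. A group of users *pins* a configuration at $x$ if exactly its members are located at $x$, and the pull of all other points has norm strictly below the group's weight.

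In that case, every directional derivative of the median objective at $x$ is positive, so $x$ is the unique median. Pinning persists under small perturbations that keep the group together. The proof rests on the following planar construction, in which $e_1=(1,0)$.

**Lemma 2.** *Let positive honest weights sum to $1$, be at most $1/4$, and have partition gap $\gamma$. Let $D>0$, $\delta\ge0$, $0<\rho\le1$ and $0<|\nu|\le1$, and put*

$$\Gamma=\min\{1,(\nu^2\rho^2+\delta)/\gamma\}.$$

*There exist $r\in[cD\Gamma,D\Gamma/24]$, points $x_m^\pm\in\mathbb R^2$, and symmetric matrices $0\preceq N_m\preceq\rho I$ of rank at most one, such that:*

1. *$x_m^-=x_m^++\nu rN_me_1$.*
2. *For each $m$, either $\|x_m^+\|\le3r$, or $N_m=0$ and $\|x_m^+\|\le D/2$.*
3. *One group pins $(x_m^+)$ at $0$. Another pins $(x_m^-)$ at $-re_1$ after its weight is increased by $\delta$. Within each of these groups, all users have the same $x_m^\pm$ and $N_m$.*

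*Proof:* See Appendix E.

**Reduction to $L\le2\mu$.** If $L>2\mu$, we construct losses that are $2\mu$-smooth. By (3), the value of $\rho$ for smoothness $2\mu$ is at least half the original $\min\{1,\rho\}$. Since $\gamma\le1$, this changes the claimed bounds only by constants. So assume $L\le2\mu$. Concavity of $x\mapsto1-(1-\eta x)^K$ on $[0,1/\eta]$ gives $1+\rho\le L/\mu$, and hence $\rho\le1$.

Apply Lemma 2 after dividing all weights by $1-\delta$, with $\nu$ to be chosen below. In terms of the original weights,

$$r\ge cD\min\{1,(\nu^2\rho^2+\delta)/\gamma\}.\tag{8}$$

Embed the plane in $\mathbb R^p$ and put $w^\pm=-\frac12(1\mp\nu)re_1$. Then $w^+-w^-=\nu re_1$ and $\|w^\pm\|\le r$.

**The losses.** Give each Byzantine user the loss $\frac\mu2\|w\|^2$. For an honest user with $N_m=0$, take $F_m(w)=\frac\mu2\|w-x_m^+\|^2$.

Otherwise, write $N_m=\omega ff^\top$ with $\|f\|=1$ and $0<\omega\le\rho$. By continuity, there is $L_m\in[\mu,L]$ with $1-(1-\eta L_m)^K=(1-q)(1+\omega)$. Define

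$$y_m=w^++(I+N_m)^{-1}(x_m^+-w^+),$$

$$F_m(w)=\frac\mu2\|w-y_m\|^2+(L_m-\mu)H(\langle f,w-y_m\rangle),$$

where $H(0)=0$ and $H'(x)$ is $x$ clipped to $[-6r,6r]$.

Assumption 1 holds. We have $\|y_m-w^+\|\le4r$, so $\|y_m\|\le5r$ and

$$\|\nabla F_m(w)-\mu w\|\le11\mu r\le\theta/2.$$

The bound $\theta/2$ also holds for the other users, and hence for $F$. This proves Assumption 2.

On the ball $\|w-y_m\|<6r$, the loss $F_m$ is quadratic, and gradient steps stay in that ball. The ball contains both $w^+$ and $w^-$, and on it $U_m(w)=-(I+N_m)(w-y_m)$. Thus, near $w^\pm$, every honest user satisfies

$$w+U_m(w)=x_m^+-N_m(w-w^+).\tag{9}$$

In particular, $w^\pm+U_m(w^\pm)=x_m^\pm$.

**The orbits.** At each of $w^\pm$, let the Byzantine users copy the upload of the pinning group. By (7), one round acts as

$$w^+\mapsto(1-s^t)w^+,\qquad w^-\mapsto(1-s^t)w^--s^tre_1.\tag{10}$$

For $\nu=1$, the points $w^+=0$ and $w^-=-re_1$ are both fixed. By (8), this proves the lower bound in (4) whenever $1-2\delta\ge1/16$.

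For constant $s^t=s$, take $\nu=-s/(2-s)$. Then

$$w^+=-\frac{r}{2-s}e_1,\qquad w^-=-\frac{(1-s)r}{2-s}e_1,$$

and (10) exchanges these points. Their distance is $|\nu|r\ge cs^3D\min\{1,\rho^2/\gamma\}$.

When $\delta=0$, the same groups pin the configurations throughout small balls of equal radius about $w^\pm$. By (9), a round is affine on each ball, with linear part $I-s^t(I+N_m)$ for $m$ in the pinning group. Its eigenvalues lie in $[0,1-s^t]$, because $s^t(1+\rho)\le1$. The fixed points and the cycle are therefore attracting. This proves Theorem 4.

**The range $1-2\delta<1/16$.** Assign the honest users one at a time to the lighter of two groups. By balance, the resulting weights satisfy $a,b\ge\frac38(1-\delta)$, so $ab>1/32$.

Give the two groups the losses $\frac\mu2\|w\mp\frac D2e_2\|^2$, where $e_2=(0,1)$. Keep the Byzantine losses as above, so that Assumptions 1 and 2 hold. Let the Byzantine users upload $0$, and put

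$$x=\frac{D}{8\sqrt{1-2\delta}}\ge\frac D2.$$

At $w=\pm xe_1$, the pull at $0$ of the honest uploads has squared norm

$$(1-\delta)^2-\frac{abD^2}{x^2+D^2/4}\le(1-\delta)^2-32ab(1-2\delta)<\delta^2.$$

So the Byzantine users pin the uploads at $0$, and both points $\pm xe_1$ are fixed. Their distance is $D/(4\sqrt{1-2\delta})$. This proves Theorem 3. ∎

## Appendix D. Proof of Corollary 1

In the unit ball, $R\le2$ and $h\le2$. With $\delta=\epsilon=0$, inequality (2) gives $\gamma h^3\le168\tau^2$. Hence $h\le\min\{2,\,6(\tau^2/\gamma)^{1/3}\}$.

For the lower bound, use Lemma 2 with $D=\nu=1$ and $\delta=0$. The two configurations lie in the unit ball. Corresponding points differ by at most $\rho\Gamma$, while the medians differ by $r\ge c\Gamma$. Choose $\rho=(\tau\gamma)^{1/3}$ if $\tau^2\le\gamma$, and $\rho=\tau$ otherwise. In both cases $\rho\Gamma=\tau$ and $\Gamma=\min\{1,(\tau^2/\gamma)^{1/3}\}$. ∎

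## Appendix E. Proof of Lemma 2

Take an optimal partition $\mathcal P\cup\mathcal Q$, with weights $a=(1+\gamma)/2$ and $b=(1-\gamma)/2$. Moving one user out of $\mathcal P$ cannot reduce the gap, so

$$\alpha_m\ge\gamma\qquad(m\in\mathcal P).\tag{11}$$

Thus $\gamma\le1/4$ and $3/8\le b\le1/2$.

**The lighter side.** Split $\mathcal Q$ into groups $\mathcal Q_1,\mathcal Q_2$ whose weights $b_1,b_2$ differ by at most $1/4$. Then $b_1,b_2\ge1/16$. Put $v_1=(1,1)$ and $v_2=(1,-1)$. For $t_j\in[0,\rho/2]$, give the users of $\mathcal Q_j$

$$N_m=t_jv_jv_j^\top,\qquad x_m^+=(j-1)re_1,\qquad x_m^-=-re_1+r(je_1+\nu t_jv_j).$$

The angle $\phi_j$ between $je_1+\nu t_jv_j$ and $e_1$ is less than $\pi/2$ and is continuous in $t_j$. Its sine is $0$ at $t_j=0$ and at least $|\nu|\rho/6$ at $t_j=\rho/2$. We can therefore choose $t_j$ so that

$$b_j\sin\phi_j=|\nu|\rho/96,\qquad j=1,2.$$

In the minus configuration, the transverse components of the two pulls at $-re_1$ then cancel. The pull of $\mathcal Q$ there is $(b-\kappa)e_1$, where $\kappa=\sum_jb_j(1-\cos\phi_j)$. From $\frac12\sin^2\phi_j\le1-\cos\phi_j\le\sin^2\phi_j$,

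$$2(\nu\rho/96)^2\le\kappa\le\nu^2\rho^2/72.$$

The number $\kappa$ does not depend on $r$. Set

$$r=D\min\Big\{\frac1{24},\frac{\kappa+\delta}{100\gamma}\Big\},$$

which lies in the required interval.

**The other side when $\gamma=0$.** Split $\mathcal P$ in the same way, obtaining groups $\mathcal P_j$ of weights $a_j$, parameters $t'_j$, and a number $\kappa'\in(0,1/72]$. Give the users of $\mathcal P_j$

$$N_m=t'_jv_jv_j^\top,\qquad x_m^-=-jre_1,\qquad x_m^+=-r(je_1+\nu t'_jv_j).$$

In the plus configuration, the users outside $\mathcal Q_1$ have pull $-(b_1-\kappa')e_1$ at $0$. In the minus configuration, the users outside $\mathcal P_1$ have pull $(a_1-\kappa)e_1$ at $-re_1$. Since $0<\kappa,\kappa'<1/16$, these two groups pin the configurations.

**The other side when $\gamma>0$.** Now $a>1/2$, so $\mathcal P$ has at least three users. Let $k,l$ be its two lightest. The remaining group $\mathcal P_0$ has weight $a_0\ge a/3\ge1/6$. Put

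$$\iota=\tfrac12\min\{\gamma,\kappa\},\qquad g=\alpha_k+\alpha_l-\gamma-\iota.$$

By (11), $|\alpha_k-\alpha_l|<g<\alpha_k+\alpha_l$. Hence there are planar unit vectors $u_k,u_l$ with $\alpha_ku_k+\alpha_lu_l=-ge_1$.

Set $N_m=0$ throughout $\mathcal P$. In both configurations, place $\mathcal P_0$ at $-re_1$, and place user $i\in\{k,l\}$ at $\frac D2u_i$.

In the plus configuration, the users outside $\mathcal Q_1$ have pull

$$(b_2-a_0-g)e_1=-(b_1-\iota)e_1$$

at $0$. Since $0<\iota<b_1$, the group $\mathcal Q_1$ pins this configuration.

For the minus configuration, we estimate how the pull of $k,l$ changes between $0$ and $-re_1$. For $0\le x\le r$, let $u_i(x)$ be the unit vector from $-xe_1$ to $\frac D2u_i$, and let $\psi_i(x)=1+\langle u_i(x),e_1\rangle$. The distance $d_i(x)$ between those two points is at least $D/4$. Differentiation gives

$$0\le\psi_i'=\frac{\psi_i(2-\psi_i)}{d_i}\le\frac{8\psi_i}D,\qquad\|u_i'\|=\frac{\sqrt{\psi_i(2-\psi_i)}}{d_i}\le\frac{4\sqrt{2\psi_i}}D.$$

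We have $\sum_i\alpha_i\psi_i(0)=\gamma+\iota\le2\gamma$ and $e^{8r/D}\le2$. Thus $\sum_i\alpha_i\psi_i(x)\le4\gamma$ on $[0,r]$.

Write the pull of $k,l$ at $-re_1$ as $-ge_1+(\xi_1,\xi_2)$. Integrate the two derivative bounds, using Cauchy–Schwarz and $\alpha_k+\alpha_l\le1/2$ for the second. This gives

$$0\le\xi_1\le\frac{32\gamma r}D,\qquad\xi_2^2\le\frac{64\gamma r^2}{D^2}\le\frac{4\gamma r}D.$$

Since $b-g=a_0+\iota$, the users outside $\mathcal P_0$ have pull $(X,\xi_2)$ at $-re_1$, where

$$X=a_0+\iota-\kappa+\xi_1\ge\tfrac16-\tfrac1{72}>\tfrac18.$$

Its norm is at most

$$X+\frac{\xi_2^2}{2X}\le a_0-\frac\kappa2+\frac{48\gamma r}D\le a_0-\frac\kappa2+0.48(\kappa+\delta)<a_0+\delta.$$

So $\mathcal P_0$, with its weight increased by $\delta$, pins the minus configuration. This proves property 3. Properties 1 and 2 follow directly from the definitions in both cases. ∎
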